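# On the Computational Limit of Recovering Many Communities and Their Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far node features lower the computational threshold of the Stochastic Block Model (SBM) with many communities. For known community features, one formula gives the threshold up to a factor $n^{o(1)}$, for arbitrary observation channels, community sizes and ratios of edge probabilities. Above it, a polynomial-time algorithm recovers the communities exactly. Below it, polynomials of degree $n^{\Omega(1)}$ fail. For unknown random binary features of length $O(\log n)$, joint recovery has the same threshold, which can lie polynomially below the Kesten–Stigum bound. When the same number of observations per node is spread over long unknown features, this gain disappears.**

***Index Terms*—Community recovery, Stochastic Block Model, Matrix completion, Side information, Low-degree polynomials**

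## I. Introduction

Yoon, Lee and Suh [1] asked when communities and their feature vectors can both be recovered from a graph and from noisy, incomplete copies of the features, and whether this can be done efficiently. Their algorithm treats a fixed number $K$ of communities. It clusters almost all nodes from the graph alone and uses the features to correct the rest.

A recommendation system may have very many user groups, and then the first step becomes the bottleneck. Let $N=n/K$, let $\alpha>\beta$ be the edge probabilities, and put $s=(\alpha-\beta)^2/\alpha$. Exhaustive search finds the communities once $Ns\gg\log n$. When $\alpha\asymp\beta$, known efficient algorithms need $Ns\gtrsim K$, the Kesten–Stigum (KS) bound. Can features narrow this gap, even if they are unknown and too noisy to classify a typical node?

They can, and we find by how much. In the model of [1], features have $m$ bits, each observed with probability $p$ and flipped with probability $\theta$. For random features with $m=O(\log n)$, the threshold for efficient joint recovery is

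$$\min_{\lambda}\ Ns\Big(\frac{\alpha}{\beta K}\Big)^{\lambda}\Big[1-p+p\,2^\lambda\big((1-\theta)^{1+\lambda}+\theta^{1+\lambda}\big)\Big]^m=1,$$

where $\lambda\in[0,1]$ is subject to $s(\alpha/\beta)^\lambda\le1$ (Theorem 2). This rests on a threshold for arbitrary known features and channels (Theorem 1). Long unknown features give no such gain, although they would if they were known (Theorem 3).

Our hardness statements are proved for low-degree polynomials. This is the standard evidence for computational hardness in this area, and it is not a lower bound against all algorithms.

Sec. II sets up the problem. Sec. III states the results and proves the lower bounds. Sec. IV gives the algorithm, and Sec. V concludes.

### A. Related works

Sharp thresholds for joint recovery with a fixed number of communities appear in [1]–[5], and thresholds for exact recovery with node attributes in [6], [7]. In the two-community contextual SBM, the signal-to-noise ratios of the graph and the features add [8], [9]. Revealed labels [10] and biased node weights [11] are known to help when there are many communities.

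The closest results concern equal-sized communities without features. For $K\ll\sqrt n$, the KS bound is the low-degree threshold [12], [13]. For $K>\sqrt n$, Chin, Mossel, Sohn and Wein [13] proposed a different threshold, which Carpentier, Giraud and Verzelen [14] established. Up to $n^{o(1)}$ factors and for polynomially small $s$, both are special cases of Theorem 1.

Our lower bound builds on the cumulant method of Schramm and Wein [15]; see also [16]. The new step is to tilt the prior separately for each subgraph. Theorem 3 also uses conditional cumulants, as in [17].

### B. Notations

- $\ell:=\log n$, and "w.h.p." means with probability tending to one.
- $C:[n]\to[K]$ is the community assignment, $C_k:=C^{-1}(k)$, and $M_{ij}:=\mathbf 1\{C(i)=C(j)\}$.
- $\Delta:=\alpha-\beta$, $\gamma:=\alpha/\beta$, and $s:=\Delta^2/\alpha$. Thus $s$ is within a factor 4 of $I_s$ in [1].
- $\lambda_0:=\max\{\lambda\in[0,1]:s\gamma^\lambda\le1\}$.

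## II. Problem Formulation

**Definition 1** (general model). The labels $C(i)$ are i.i.d. with law $\pi$, and $N_k:=n\pi_k>0$. Community $k$ has a feature $u_k$ in an arbitrary set. Node $i$ shows $Y_i\sim W(\cdot|u_{C(i)})$, where $W$ is a channel with finite output alphabet. The adjacency matrix $A$ has entries $A_{ij}\sim\mathrm{Bern}(\beta+\Delta M_{ij})$ for $i<j$. All observations are independent given the labels and features. We write $\mathbb E_k$ for expectation under $W(\cdot|u_k)$.

All parameters may depend on $n$. Throughout, $\epsilon\in(0,1)$ is fixed, $0<\beta<\alpha\le1/2$, and $s\le n^{-\epsilon}$. Algorithms know $\pi,W,\alpha,\beta$. *Exact recovery* means finding the partition w.h.p., and *joint recovery* also requires the feature of every part.

**Definition 2** (binary model). Here $\pi$ is uniform, $N:=n/K$, and the $u_k$ are independent and uniform in $\{\pm1\}^m$. Each entry of $Y_i$ is $0$ with probability $1-p$. Otherwise it is the entry of $u_{C(i)}$, flipped with a fixed probability $\theta\in[0,1/2)$. We assume $m\le n$, $1\le pm=O(\ell)$, and $Np\ge\ell^2$.

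**Definition 3** (hardness). For $S\subset[K]$, let $\mathbf 1_S$ indicate that $C(1),C(2)\in S$. We call $S$ *degree-$D$ hard* if

$$\mathbb E[(f-M_{12})^2\mathbf 1_S]\ge(1-o(1))\,\mathbb E[M_{12}\mathbf 1_S]\tag{1}$$

uniformly over polynomials $f$ of degree at most $D$ in $A$ whose coefficients are arbitrary functions of $Y$ and $u$.

Thus, inside $S$, no such polynomial does appreciably better than always answering "different communities."

## III. The Computational Limit

**Definition 4.** For $k\in S\subset[K]$, let

$$w_k^S(y):=\frac{\pi_kW(y|u_k)}{\sum_{l\in S}\pi_lW(y|u_l)},\qquad \Lambda_k^S:=\min_{0\le\lambda\le\lambda_0}N_k\,s\,\gamma^\lambda\,\mathbb E_k\big[(w_k^S)^\lambda\big],$$

$$\Lambda:=\min_{S\ne\emptyset}\ \max_{k\in S}\ \Lambda_k^S .$$

**Theorem 1.** *Consider the general model with known features.*

*(a) If $\Lambda\ge n^\epsilon$, exact recovery is possible in polynomial time.*

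*(b) Suppose $N_ks\ge1$ for all $k$. Every nonempty $S$ with $\max_{k\in S}\Lambda_k^S\le n^{-\epsilon}$ is degree-$n^{\epsilon^2/20}$ hard. In particular, a hard set exists if $\Lambda\le n^{-\epsilon}$.*

In (a), evaluating $W$ costs one operation, and the exponent of the running time depends on $\epsilon$. The algorithm uses an ordering of $[K]$ that is computed beforehand from the parameters.

For the binary model, put $\rho:=1-2\theta$ and

$$\phi(\lambda):=1-p+\tfrac p2\big[(1+\rho)^{1+\lambda}+(1-\rho)^{1+\lambda}\big],$$

$$\Lambda^*:=\min_{0\le\lambda\le\lambda_0}Ns(\gamma/K)^\lambda\phi(\lambda)^m,\qquad \Lambda^0:=\min_{0\le\lambda\le\lambda_0}Ns(\gamma/K)^\lambda .$$

Note that $\Lambda^0$ is the value of $\Lambda$ when the features are ignored.

**Theorem 2.** *Consider the binary model.*

*(a) If $\Lambda^*\ge n^\epsilon$, joint recovery is possible in time $2^{O(m)}n^{O(1)}$, which is polynomial for $m=O(\log n)$. If the features are given, the time is polynomial for every $m$.*

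*(b) If $Ns\ge1$ and $\Lambda^*\le n^{-\epsilon}$, then w.h.p. over the features, $[K]$ is degree-$n^{\Omega(1)}$ hard.*

**Theorem 3.** *Consider the binary model with unknown features and $\theta>0$. Let $\nu:=\max(1,n/K^2)$ and suppose $\nu p^2m\le n^{-\epsilon}$.*

*(a) If $\Lambda^0\ge n^\epsilon$, joint recovery is possible in polynomial time.*

*(b) If $Ns\ge1$ and $\Lambda^0\le n^{-\epsilon}$, then (1) holds with $S=[K]$ for all polynomials in $(A,Y)$ of total degree at most $n^{c}$, where $c=c(\epsilon)>0$.*

### A. Intuitive explanation

Consider a subgraph with $v$ nodes and $e\ge v$ edges, attached to a few guessed members of community $k$. For $\gamma\ge2$, about $N_k^vs^e$ copies lie inside the community. An observed copy is genuine with posterior probability at most about $\min(1,\gamma^e\prod_iw_k(Y_i))$, which is at most $(\gamma^e\prod_iw_k(Y_i))^\lambda$.

Each node, together with one edge, therefore contributes a factor $N_ks\gamma^\lambda\mathbb E_kw_k^\lambda$, and each further edge contributes $s\gamma^\lambda$. If some $\lambda$ makes both factors small, no subgraph is useful. The minimum over $S$ appears because recovered communities can be deleted.

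### B. Practical aspects

*No features.* The choice $\lambda=0$ gives the statistical condition $Ns>1$, and $\lambda=1$ gives the KS bound. The choice $\lambda=\lambda_0<1$ gives $\alpha>\beta^{1-\log_nK}$, the threshold of [13], [14].

*Short features.* Take $\alpha\asymp\beta$, $\theta=0$, $p=1/2$ and $m=\log_2K$. The threshold falls from $Ns=K$ to $Ns=K^{\log_2(4/3)}\approx K^{0.415}$. A typical node is compatible with about $K^{0.5}$ communities, so the threshold is set by atypically informative nodes.

*Long features.* Take $pm=\Theta(\log n)$ and $\gamma\le Kn^{-\Omega(1)}$. Then $\Lambda^*/\Lambda^0=n^{\Omega(1)}$. For $m\ge\nu n^{2\epsilon}$, there is thus a polynomially wide range in which the communities are easy given the features, the features are easy given the communities, and the joint problem is low-degree hard.

### C. Proof of Theorem 1(b)

Reveal $Y$, the labels of all nodes whose label is outside $S$, and all entries of $A$ at those nodes. Also reveal $C(2)=k\in S$. Write $\langle\cdot\rangle$ for the resulting conditional expectation.

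The remaining labels are conditionally independent, with laws $w_i(l):=w_l^S(Y_i)$. Set $w_i:=0$ for nodes with labels outside $S$. The vectors $w_i$, $i\ne2$, are independent, and

$$\mathbb E\,w_i(l)^{1+\lambda}=\pi_l\,\mathbb E_l[(w_l^S)^\lambda].\tag{2}$$

Let $x:=\mathbf 1\{C(1)=k\}$. We have $\langle(f-x)^2\rangle\ge\langle x\rangle-\langle fx\rangle^2/\langle f^2\rangle$ and $\mathbb E\langle x\rangle=\pi_k$. It therefore suffices to prove, uniformly in $k$, that

$$\mathbb E\sup_f\frac{\langle fx\rangle^2}{\langle f^2\rangle}=o(\pi_k).\tag{3}$$

For a set $H$ of edges on the nodes with labels in $S$, define

$$X^H:=\prod_{a\in H}\Delta M_a,\qquad q^H:=\prod_{a\in H}\frac{\beta+\Delta M_a}2,\qquad\langle\,\cdot\,\rangle_H:=\frac{\langle\,\cdot\,q^H\rangle}{\langle q^H\rangle}.$$

Define the *tilted cumulants* $\kappa_H$ recursively by

$$\sum_{H'\subset H}\kappa_{H'}\langle X^{H\setminus H'}\rangle_{H'}=\langle xX^H\rangle.\tag{4}$$

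Call $H$ *rooted* if it is empty, or if it is connected and contains node 1.

**Lemma 1.** *For degree $D$, the supremum in (3) is at most $\sum_{|H|\le D}\kappa_H^2/\langle q^H\rangle$. Moreover, $\kappa_H=0$ unless $H$ is rooted.*

*Proof.* Write $f=g(A-\beta)$ with $g$ multilinear. Given the labels, the variables $A_a-\beta$ are independent, with means $X_a=\Delta M_a$ and variances at least $q^{\{a\}}$. Expanding $g$ around $X$ and applying Jensen's inequality gives

$$\langle f^2\rangle\ge\sum_H\langle q^H(\partial_Hg(X))^2\rangle\ge\sum_H\langle q^H\rangle\,\langle\partial_Hg(X)\rangle_H^2 .$$

Applying (4) to each monomial gives $\langle fx\rangle=\sum_H\kappa_H\langle\partial_Hg(X)\rangle_H$. Cauchy–Schwarz proves the first claim.

Now suppose $H$ is not rooted. Write $H=H_1\cup H_2$, where $H_1$ is the component of node 1 and $H_2\ne\emptyset$ is the rest. By induction, proper subsets that meet $H_2$ contribute nothing to (4). By independence, the subsets of $H_1$ contribute $\langle xX^{H_1}\rangle\langle X^{H_2}\rangle=\langle xX^H\rangle$. Hence $\kappa_H=0$. □

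For $l\in S$, let $\lambda$ attain $\Lambda_l^S$, and put $\lambda_l:=(1-\epsilon/4)\lambda$ and $\eta:=2n^{-\epsilon^2/4}$. Using Jensen's inequality for the second bound,

$$2s\gamma^{\lambda_l}\le2s^{\epsilon/4}\le\eta,\qquad 2N_ls\gamma^{\lambda_l}\mathbb E_l[(w_l^S)^{\lambda_l}]\le2(N_ls)^{\epsilon/4}(\Lambda_l^S)^{1-\epsilon/4}\le\eta.\tag{5}$$

Let $H\subsetneq H\cup F$ be rooted, with $F$ disjoint from $H$. Call nodes 1, 2 and the nodes of $H$ *old*, and the other nodes of $F$ *new*. For a labeling $\sigma$ of the old nodes, let

$$\Phi(F,\sigma):=\frac{\langle X^F\mid\sigma\rangle^2}{\langle q^F\mid\sigma\rangle}.$$

Set $\Phi:=0$ if a new node has its label outside $S$.

**Lemma 2.** *If $F$ has $e$ edges and $v$ new nodes, then for every $\sigma$, the expectation of $\Phi(F,\sigma)$ over the data of the new nodes is at most $\eta^en^{-v}$.*

*Proof.* Split $F$ into *bridges*, the classes of edges connected through new nodes. Both $\Phi$ and its expectation factor over bridges, so we may assume $F$ is one bridge. It contains an old node, and $e\ge v$.

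If its old nodes have different labels, then $\Phi=0$. Otherwise let $l$ be their label, and put $z:=\prod_{i\text{ new}}w_i(l)$ and $\lambda:=\lambda_l$. Then $\langle X^F\mid\sigma\rangle=\Delta^ez$, and

$$\langle q^F\mid\sigma\rangle\ge2^{-e}\max(\alpha^ez,\beta^e)\ge2^{-e}(\alpha^ez)^{1-\lambda}\beta^{e\lambda}.\tag{6}$$

Thus $\Phi\le(2s\gamma^\lambda)^ez^{1+\lambda}$. By (2) and (5),

$$n^v\,\mathbb E\Phi\le(2s\gamma^\lambda)^{e-v}\big(2N_ls\gamma^\lambda\mathbb E_l[(w_l^S)^\lambda]\big)^v\le\eta^e.\qquad\square$$

Unrolling (4) writes $\kappa_H$ as a signed sum over chains $H_0\subsetneq\dots\subsetneq H_r=H$ of rooted sets. There are at most $(D+1)^{|H|}$ such chains. Put $F_j:=H_j\setminus H_{j-1}$. Since $\langle q^{H_j}\rangle=\langle q^{H_{j-1}}\rangle\langle q^{F_j}\rangle_{H_{j-1}}$, Cauchy–Schwarz gives

$$\frac{\kappa_H^2}{\langle q^H\rangle}\le(D+1)^{|H|}\sum_{\text{chains}}\frac{\langle xX^{H_0}\rangle^2}{\langle q^{H_0}\rangle}\prod_{j=1}^r\frac{\langle X^{F_j}\rangle_{H_{j-1}}^2}{\langle q^{F_j}\rangle_{H_{j-1}}}.\tag{7}$$

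By Cauchy–Schwarz again, the $j$th factor is at most $\langle\Phi(F_j,\sigma)\rangle_{H_{j-1}}$. The tilted law of $\sigma$ and all earlier factors depend only on the data of old nodes. We may therefore integrate the factors from last to first, using Lemma 2.

The initial factor equals $w_1(k)^2$ if $H_0=\emptyset$. Otherwise it is at most $w_1(k)\Phi(H_0,\sigma)$, where $\sigma$ gives nodes 1 and 2 the label $k$.

There are at most $n^v(2D+2)^{2e}$ extensions with $e$ edges and $v\le e$ new nodes. Summing over one extension, including its share of $(D+1)^{|H|}$, thus contributes at most

$$\xi:=\sum_{e\ge1}(e+1)\big[(D+1)(2D+2)^2\eta\big]^e=O(D^3\eta).$$

This is $o(1)$ for $D\le n^{\epsilon^2/20}$. The left side of (3) is therefore at most $\pi_k(\mathbb E_kw_k^S+\xi)/(1-\xi)$. Finally, $\mathbb E_kw_k^S\le\Lambda_k^S/(N_ks)\le n^{-\epsilon}$. ∎

### D. Proof of Theorem 2(b)

Let $L_v(y):=\prod_j(1+\rho v_jy_j)$, and let $Q$ be the law of an observation of a uniform feature. Then $W(y|v)=Q(y)L_v(y)$. Write $L$ for $L_v(Y)$ with $Y\sim W(\cdot|v)$. Its law does not depend on $v$, and $\mathbb EL^\lambda=\phi(\lambda)^m$.

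We bound $w_k:=w_k^{[K]}=L_{u_k}/\sum_lL_{u_l}$ by a soft-covering argument, according to the number $j$ of observed entries.

- Suppose $j\le\ell^2$ and $\Pr(L\le K/\ell^4\mid j)\ge1/2$. For fixed $y$, the variables $L_{u_l}(y)\mathbf 1\{L_{u_l}(y)\le K/\ell^4\}$ are independent, and their mean is this probability. By Chernoff's bound, their sum is at least $K/4$ except with probability $e^{-\ell^4/16}$. There are $e^{O(\ell^3)}$ such $y$. So w.h.p. $w_k(y)\le4L_{u_k}(y)/K$ for all of them and all $k$.
- Suppose $j\le\ell^2$ and that probability is below $1/2$. Then $w_k^\lambda\le1\le2\ell^4\,\mathbb E[(L/K)^\lambda\mid j]$.
- The event $j>\ell^2$ has probability $n^{-\omega(1)}\le K^{-\lambda}\phi(\lambda)^m$.

Hence w.h.p. $\Lambda_k^{[K]}\le3\ell^4\Lambda^*$ for every $k$. Apply Theorem 1(b) with $\epsilon/2$. ∎

### E. Proof of Theorem 3(b)

Condition only on $C(2)=k$ and on which entries of $Y$ are observed. The variables of $f$ are now the edges and the observed entries. Given $(C,u)$, entry $(i,j)$ has mean $\rho u_{C(i)}(j)$ and variance $1-\rho^2$. Use these as its factors in $X^H$ and $q^H$. The first claim of Lemma 1 holds with the same proof, and the tilts depend only on graph edges.

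For a set $E$ of entries, the moment–cumulant formula gives

$$\langle X^E\mid C\rangle=\sum_{\mathcal P}\prod_{b\in\mathcal P}X_b,\qquad X_b:=\rho^{|b|}c_{|b|}\mathbf 1\{\text{the nodes of }b\text{ share a label}\}.$$

Here $\mathcal P$ ranges over partitions of $E$ into blocks that each lie in one column of $Y$. The numbers $c_t$ are the cumulants of a uniform sign, so $c_1=0$ and $|c_t|\le t^t$.

Regard each block as a hyperedge on its nodes. Apply recursion (4) to configurations consisting of edges and disjoint blocks. Summing the resulting numbers over all partitions of the entries of $H$ solves the original system (4), and hence gives $\kappa_H$. This sum costs another factor $D^{|H|}$ in (7). As before, only configurations connected to node 1 contribute.

It remains to replace Lemma 2. Take an extension with $e$ edges, $v$ new nodes and some blocks. Every new node is linked to an old one, so

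$$|\langle X^F\mid\sigma\rangle|\le\Delta^eK^{-v}\prod_b|c_{|b|}|.$$

Suppose its graph edges leave $r$ components without an old node, counting isolated new nodes. The blocks must connect these, so $r\le\sum_b(|b|-1)$.

When the numerator of $\Phi$ is nonzero, the probability given $\sigma$ that every graph edge lies within a community is $K^{-(v-r)}$. Apply (6) with this value of $z$, choosing $\lambda$ as in (5) for $\Lambda^0$. We obtain

$$n^v\Phi\le\eta^e\prod_b\nu^{|b|-1}c_{|b|}^2(1-\rho^2)^{-|b|}.$$

A block of size $t\ge2$ has $m$ possible columns and is observed with probability $p^t$. Since $pm\ge1$,

$$mp^t\nu^{t-1}\le(\nu p^2m)^{t-1}\le n^{-\epsilon t/2}.$$

All remaining factors and choices amount to $D^{O(1)}$ per edge or entry. Thus $\xi=o(1)$ for $D\le n^c$ with $c$ small. The empty initial configuration contributes $\pi_k/K$, and $1/K\le\Lambda^0\le n^{-\epsilon}$. This proves (3). ∎

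## IV. Algorithm and Performance Proof

### A. Comparison with the previous work

We reverse the order used in [1]. The features first propose sets in which one community is overrepresented, and the graph then purifies them.

The purification adapts the caterpillar procedure of Bhaskara et al. [18] to sets of different sizes and purities. It ends with a spectral projection in the style of [19] and local refinement as in [1], [2]. Deleting recovered communities follows [20].

### B. Algorithm description

Let $\hat A_{ij}:=(A_{ij}-\beta)/\Delta$ and $h:=c_0\ell/s$, where $c_0$ is a large constant. Write $\hat A(T,U)$ for the sum of the entries over $T\times U$, and likewise for $M$.

A community with $t$ members in a set $B$ is *visible in $B$* if

$$st\min(1,\gamma t/|B|)\ge\ell^4.$$

Let $U^\circ$ be $U$ without the communities visible in $U$. Let $T\circ U$ be the set of nodes of $U^\circ$ with a neighbor in $T$. The algorithm computes $U^\circ$ by testing the communities returned by FIND$(U)$ for visibility.

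**Algorithm 1**

GROW$(T)$:
1. If $|T|<1000h$ or $\hat A(T,T)<0.92|T|^2$, return nothing.
2. Repeat $\lceil\ell\rceil+1$ times: $T\leftarrow\{i\in[n]:\hat A(i,T)\ge|T|/2\}$. Return $T$.

FIND$(B)$:
1. For each $r$, let $\Pi_r$ project onto the top $r$ eigenvectors of the submatrix $\hat A_B$.
2. For each $r$ and $j\in B$, run GROW on $\{i\in B:(\Pi_r\hat A_B)_{ij}\ge1/2\}$.
3. Output the returned sets and delete them from $B$. Repeat until $B$ stops changing.

SEARCH$(\mathcal B)$, for a family $\mathcal B$ of node sets:
1. Assign the nodes independently and uniformly to parts $P_0,\dots,P_R$, where $R:=\lceil30/\epsilon^2\rceil$.
2. Let $\mathcal A_r$ consist of the sets $B\cap P_r$, $B\in\mathcal B$, and the singletons of $P_r$.
3. Put $\mathcal T_0:=\mathcal A_0$ and $\mathcal T_r:=\{T\circ U,\ U\circ T:T\in\mathcal T_{r-1},U\in\mathcal A_r\}$.
4. Run FIND on every set in $\mathcal B$ and in all $\mathcal A_r$ and $\mathcal T_r$.

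SEARCH takes time $(n+|\mathcal B|)^{O(R)}$.

### C. Performance proof

In the first three steps we condition on $(C,Y)$.

**Completing a community (step 1).**

**Lemma 3.** *With probability $1-O(n^{-10})$, the following holds for all $T$. GROW$(T)$ returns nothing or an entire community. It returns $C_l$ if $|T|\ge1000h$ and $|T\cap C_l|\ge0.98|T|$.*

*Proof.* Bernstein's inequality and a union bound give, for all $T,U$,

$$|\hat A(T,U)-M(T,U)|\le|T||U|/100+h(|T|+|U|).\tag{8}$$

They also give $|\hat A(i,C_l)-M(i,C_l)|\le|C_l|/10$ for all $i$ whenever $|C_l|\ge900h$.

By (8), a set as in the last claim passes the initial test. Any set that passes has $M(T,T)\ge0.9|T|^2$. So at least 90% of it lies in one community $C_l$, and $|C_l|\ge900h$.

Let $U$ be the set of nodes wrongly included, or the set wrongly excluded, in the first iteration. Then (8) gives $0.39|U||T|\le h(|U|+|T|)$, so $|U|\le3h$.

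Now suppose the current set has $d\le6h$ errors. A node $i$ misclassified in the next iteration has $|\hat A(i,E)|\ge0.19|C_l|$ for $E=T\setminus C_l$ or $E=C_l\setminus T$. Divide these nodes into four classes, by the choice of $E$ and the sign. By (8), each class $U$ satisfies

$$0.19|C_l||U|\le1.01d|U|+h(|U|+d),$$

so $|U|\le d/160$. The number of errors thus shrinks by a factor 40 per iteration. □

**Finding visible communities (step 2).**

**Lemma 4.** *If $B$ is independent of the edges inside it, then with probability $1-O(n^{-10})$, FIND$(B)$ returns every community visible in $B$.*

*Proof.* We use the matrix Bernstein inequality [21]. A symmetric matrix of order at most $n$, with independent centered entries bounded by 1 and row variance sums at most $d$, has norm $O(\sqrt{d\ell}+\ell)$ with probability $1-n^{-20}$. Apply this to the edges of $B$ between communities, and separately inside each $B\cap C_l$.

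Let $B'$ be the current set in FIND, and suppose it still contains a community visible in $B$. Write $t_l:=|B'\cap C_l|$ and $t:=\max_lt_l$. Visibility gives $\Delta^2t^2\ge\ell^4\max(\alpha t,\beta|B|)$. Hence $E:=\hat A_{B'}-M_{B'}$ has norm at most $\tau:=c't/\ell^{3/2}$ for a constant $c'$.

Let $r(z):=|\{l:t_l\ge z\}|$. This function can double at most $\log_2n$ times. So some $z\in[t/2,t]$ satisfies $r(z-101\tau)\le2r(z)$.

Let $\Pi$ project onto the eigenvectors of $\hat A_{B'}$ with eigenvalues at least $z-100\tau$. The nonzero eigenvalues of $M_{B'}$ are the $t_l$, so Weyl's inequality gives $\operatorname{rank}\Pi\le2r(z)$.

Let $\mathbf 1_l$ be the indicator of $B'\cap C_l$. If $t_l\ge z$, the identity $(\hat A_{B'}-t_l)\mathbf 1_l=E\mathbf 1_l$ gives $\|(I-\Pi)\mathbf 1_l\|\le\sqrt{t_l}/100$. These communities contain at least $zr(z)$ nodes, while $\|\Pi E\|_F^2\le2r(z)\tau^2$. So for some node $j$ in one of them, say $C_l$, column $j$ of $\Pi E$ has squared norm at most $2\tau^2/z=o(t_l)$.

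Column $j$ of $\Pi\hat A_{B'}$ is therefore within $\sqrt{t_l}/50$ of $\mathbf 1_l$. Thresholding it makes at most $0.002t_l$ errors. Since $t_l\ge\ell^4/(2s)\gg h$, Lemma 3 returns $C_l$. Thus FIND cannot stop while a visible community remains. □

**Making a community visible (step 3).**

Fix $k$ and write $t(B):=|B\cap C_k|$. Define

$$\Psi_\lambda(B):=s\,t(B)\Big(\frac{\gamma\,t(B)}{|B|}\Big)^\lambda,$$

with value 0 if $t(B)=0$. For $\lambda\le\lambda_0$ we have $\Psi_\lambda(B)\le t(B)\le n$. Call $B$ *large* if $s\,t(B)\ge\ell^4$, and *small* otherwise.

**Lemma 5.** *Let $\gamma\ge2$. Let $T,U$ be disjoint and independent of the edges between them. Suppose $T$ is small with $t(T)\ge1$, $U$ is large, and $k$ is not visible in $U$. With probability $1-n^{-10}$, we have $t(T\circ U)\ge1$ and*

$$|T\circ U|\le4\beta|T||U|,\qquad\Psi_\lambda(T\circ U)\ge\frac{\Psi_\lambda(T)\Psi_\lambda(U)}{400\,\ell^8}\quad(0\le\lambda\le1).$$

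*Proof.* Since $U$ is large and $k$ is not visible in it, $\beta|U|>\alpha t(U)\ge\ell^4$. A community with more than $\beta|U|/\alpha$ members in $U$ would be visible. So each node of $T$ has at most $2\beta|U|$ expected neighbors in $U^\circ$, and Chernoff's bound gives the size estimate.

We have $s\ge\alpha/4$, so $\alpha t(T)<4\ell^4$. Each node of $U\cap C_k$ independently has a neighbor in $T\cap C_k$ with probability at least $\alpha t(T)/(1+\alpha t(T))$. The expected number of such nodes is at least $\alpha t(U)/2\ge\ell^4/2$. Chernoff's bound gives $t(T\circ U)\ge\alpha t(T)t(U)/(10\ell^4)$. Combine the two estimates, using $\alpha\ge s$. □

Call $B$ a *witness at $\lambda$* if $\Psi_\lambda(B)\ge n^{\epsilon/2}$. Call $\mathcal B$ *favorable for $k$* if it contains a witness at every $\lambda\in[0,\lambda_0]$.

**Proposition 1.** *If $\mathcal B$ is determined by $(C,Y)$ and is favorable for $k$, then SEARCH$(\mathcal B)$ returns $C_k$ with probability $1-O(n^{-10})$.*

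*Proof.* By Lemma 4, we may assume that $k$ is visible in no $B\in\mathcal B$. Then $\gamma\ge2$. Otherwise $\lambda_0=1$, and a witness at 1 would make $k$ visible.

A witness at 0 is large. Let $\lambda$ be the largest point of $[0,\lambda_0]$ with a large witness $B_1$. We have $\lambda<1$, because a large witness at 1 makes $k$ visible. There are two cases.

- If $\lambda<\lambda_0$, continuity and the finiteness of $\mathcal B$ give a small witness $B_2$ at $\lambda$.
- If $\lambda=\lambda_0<1$, every singleton in $C_k$ is small and has $\Psi_\lambda=s\gamma^{\lambda_0}=1$.

A witness contains at least $n^{\epsilon/2}$ members of $C_k$. So, except with probability $n^{-\omega(1)}$, restricting $B_1$ or $B_2$ to any part $P_r$ reduces $t$ and $\Psi_\lambda$ by at most a constant factor. In particular, $B_1\cap P_r$ is large, since $\gamma t(B_1)<|B_1|$ implies $s\,t(B_1)\ge n^{\epsilon/2}$. By Lemma 4, we may assume $k$ is visible in no $B_1\cap P_r$.

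Start from $T:=B_1\cap P_0$. At step $r\ge1$, proceed as follows.

- If $k$ is visible in $T$, stop.
- If $T$ is small, replace it by $T\circ(B_1\cap P_r)$.
- Otherwise replace it by $U\circ T$. Here $U=B_2\cap P_r$ in the first case, and $U$ is a singleton of $C_k\cap P_r$ in the second.

Step $r$ examines only edges between $P_r$ and earlier parts, so Lemma 5 applies. Every set lies in one part and is independent of the edges inside parts. So Lemma 4 applies too, and the algorithm computes these sets correctly.

A step using a witness multiplies $\Psi_\lambda(T)$ by at least $n^{\epsilon/2-o(1)}$. A step using a singleton multiplies it by at least $n^{-o(1)}$. As $\Psi_\lambda\le n$, at most $4/\epsilon$ of the first $R$ steps use a witness.

A singleton step multiplies $|T|$ by at most $4\beta\le8n^{-\epsilon}$, and $T$ stays nonempty. So at most $2/\epsilon$ singleton steps are consecutive. The walk therefore stops before step $R$, and FIND$(T)$ returns $C_k$. □

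**Proposing sets from features (step 4).**

For a function $\omega$ with values in $[0,1]$ and a node set $V$, let $\mathcal B(\omega,V)$ consist of $V$ and the sets

$$\{i\in V:\omega(Y_i)\ge2^{-r}\},\qquad0\le r\le\lceil\log_2n\rceil.$$

**Lemma 6.** *Fix $\omega$ and $k\in S$, and let $\bar t_r:=N_k\Pr_k(\omega\ge2^{-r})$. Suppose that*

$$\min_{0\le\lambda\le\lambda_0}N_ks\gamma^\lambda\mathbb E_k\omega^\lambda\ge n^{\epsilon-o(1)},\qquad\sum_{l\in S}N_l\Pr\nolimits_l(\omega\ge2^{-r})\le n^{o(1)}2^r\bar t_r\quad\text{for all }r.$$

*With probability $1-n^{-\omega(1)}$, the family $\mathcal B(\omega,V)$ is favorable for $k$ whenever $C_k\subset V\subset\bigcup_{l\in S}C_l$.*

*Proof.* We have $N_k\mathbb E_k\omega^\lambda\le2\sum_r\bar t_r2^{-r\lambda}+N_kn^{-\lambda}$. For each $\lambda\le\lambda_0$, some term on the right, multiplied by $s\gamma^\lambda\le1$, is at least $n^{\epsilon-o(1)}$.

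If it is term $r$, then $\bar t_r\ge n^{\epsilon-o(1)}$. By Chernoff's bound, the corresponding set has at least $\bar t_r/2$ members of $C_k$ and size at most $n^{o(1)}2^r\bar t_r$, so it is a witness. If it is the last term, then $V$ is a witness. □

*Proof of Theorem 1(a).* Since $\Lambda\ge n^\epsilon$, we can greedily order the communities so that $\Lambda_{k_j}^{S_j}\ge n^\epsilon$, where $S_j:=\{k_j,\dots,k_K\}$.

Start with $V=[n]$. In round $j$, run SEARCH on $\mathcal B(w_{k_j}^{S_j},V)$. Delete from $V$ exactly those returned communities for which this family is favorable. Favorability can be checked, since $\log\Psi_\lambda$ is affine in $\lambda$.

Compare this with the ideal process that deletes all communities for which the family is favorable. The ideal process depends only on $(C,Y)$. By Lemma 3, Proposition 1 and a union bound, the two processes agree w.h.p.

The function $w_{k_j}^{S_j}$ satisfies the second hypothesis of Lemma 6 by its definition. By induction, $C_{k_j}$ has been deleted by the end of round $j$. So all communities are found. ∎

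*Proof of Theorem 2(a).* Put $\omega_v:=\min(1,L_v/K)$. Run SEARCH once, on the union of the families $\mathcal B(\omega_v,[n])$ over all $v\in\{\pm1\}^m$. If the features are given, use only those $v$. We verify Lemma 6 for $v=u_k$ and $S=[K]$.

Let $E:=\{y:L_v(y)\ge K2^{-r}\}$. A coordinatewise coupling shows that $W(E|u)\le W(E|v)$ for every $u$. Given $u_k$, the terms $NW(E|u_l)$, $l\ne k$, are thus independent and lie in $[0,\bar t_r]$. Their mean is $NQ(E)\le2^r\bar t_r/K$. By Bernstein's inequality, their sum is $O(\ell\,2^r\bar t_r)$ with probability $1-n^{-10}$. This gives the second hypothesis.

For the first, fix $\lambda\le\lambda_0$ and put $\zeta:=\log(L/K)$. Let $\lambda'$ minimize $\mathbb Ee^{\lambda'\zeta}$ over $[0,\lambda]$, and let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{\lambda'\zeta}$. Then

$$\mathbb E_k\omega_v^\lambda=\mathbb Ee^{\lambda'\zeta}\cdot\tilde{\mathbb E}\exp\big(-\lambda'\zeta_+-(\lambda-\lambda')\zeta_-\big).$$

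By the optimality of $\lambda'$, the last exponent vanishes at $\zeta=\tilde{\mathbb E}\zeta$. It is also 1-Lipschitz in $\zeta$. Under the tilt, the coordinates contribute independent bounded terms to $\zeta$, each nonzero with probability at most $2p$. So $\zeta$ has variance $O(\ell)$, and Jensen's inequality bounds the last expectation below by $e^{-O(\sqrt\ell)}$. As $\gamma^\lambda\ge\gamma^{\lambda'}$,

$$Ns\gamma^\lambda\mathbb E_k\omega_v^\lambda\ge n^{-o(1)}\Lambda^*.$$

Proposition 1 now recovers all communities w.h.p. Finally, take a majority vote in each community and coordinate, as in [1]. Each of the at most $n^2$ votes fails with probability $e^{-\Omega(Np)}\le e^{-\Omega(\ell^2)}$. ∎

*Proof of Theorem 3(a).* Apply Theorem 1(a) with the features ignored, and then take majority votes. ∎

## V. Conclusion

We found the computational threshold of the SBM with arbitrary known node features, through a polynomial-time algorithm and a matching low-degree lower bound. Short random binary features achieve this threshold without being known, while long unknown ones leave the feature-free threshold unchanged.

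Three questions remain. First, our thresholds are sharp in the exponent of $n$, and the constants are open. Second, we do not settle unknown features of intermediate length, $\log n\ll m\le\nu n^{o(1)}$. Third, for unknown features our algorithm is analyzed only in the random binary model, and arbitrary unknown configurations may behave differently.
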